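# EFA: Removing the Query Floor from Guidance–Acquisition Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that pays for reference gradients can draw on $K$ rules, each proposing a prediction and a query probability. SRAO competes with every rule up to an excess of $O(V\log K/\varepsilon^3)$ in estimation error plus reference cost, provided that squared residuals are at most $V$ and all rules query with probability at least $\varepsilon$. We remove this common floor. Given a residual envelope $V_t$ before each query, Earned-Floor Aggregation (EFA) has expected excess $O(\log K\cdot\mathbb E\max_t V_t/p_{t,a}^2)$ against each rule $a$, however rarely the other rules query. A more general oracle inequality covers comparators whose own probabilities vanish. For prices at most $V_t$, it is minimax optimal for every time-varying profile of query probabilities, up to universal constants and an additive $O(\max_t V_t\log K)$. One algorithm attains all these bounds simultaneously. We also prove a high-probability version for rules chosen in hindsight and show that advance information about the residual scale is necessary.

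## 1 Introduction

A cheap prediction of a gradient becomes an unbiased estimate if its residual is occasionally observed and reweighted (Robins et al., 1994). Better predictions justify fewer observations (Zrnic & Candès, 2024). Shared Residual Audited Optimization (SRAO; Anonymous, 2027) learns both choices from a library of rules. Its main learning theorem (Theorem A.5 there) bounds the expected cumulative excess over any fixed rule by

$$
\frac{V\log K}{\varepsilon^3}+\Big(2+\frac{4\log K}{3}\Big)\frac{V(1-\varepsilon)}{\varepsilon^2}. \tag{1}
$$

That paper leaves the optimal dependence on $\varepsilon$ open.

The right exponent is two, as we show. However, any bound stated through a common floor is governed by the smallest probability that any rule ever proposes. If one rule queries at rate $1/2$ and another at rate $T^{-1/3}$, then (1) is linear in $T$ against both. An inverse-square bound still allows $T^{2/3}$ against both. *Can the cost of competing with a rule depend only on that rule's own query probabilities?*

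The obstacle is that feedback is shared. Following a rarely querying rule deprives every other comparison of observations. EFA addresses this with one principle: **lower the query floor only after the savings already made can pay for the added risk**. It maintains a cautious aggregate and competes with the midpoints between that aggregate and each rule. A midpoint keeps at least half of the cautious query rate and half of the rule's advantage. A much better rule therefore produces a visible lead, which finances the next reduction of the floor.

In the example above, EFA has constant excess against the first rule and $O(T^{2/3})$ against the second. Theorem 4.1 gives the general guarantee, and Theorem 4.4 gives the matching lower bound. Unlike SRAO, EFA takes a residual envelope as input. Proposition 4.5 shows that rule-specific guarantees are impossible without such information.

## 2 Related Work

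The protocol and objective are those of Anonymous (2027). So is the idea of paying for learning with the gain from combining rules, which is related to the negative variance terms of van der Hoeven et al. (2022). Sfyraki & Wang (2026) learn a query probability above a fixed floor with $O(\sqrt T)$ regret. Adaptive Neyman allocation studies a similar inverse-probability objective (Dai et al., 2023). There, Noarov et al. (2025) obtain logarithmic regret against a constant probability under boundedness assumptions, and $\widetilde O(\sqrt T)$ multigroup regret. Our comparators vary both prediction and probability arbitrarily over time.

Multi-scale expert algorithms give comparator-specific bounds under full feedback (Bubeck et al., 2017; Chen et al., 2021). Under partial feedback, one learner can starve another of data (Agarwal et al., 2017), and ideal model selection can be impossible (Marinov & Zimmert, 2021).

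Our stages adapt Phased Aggression (Even-Dar et al., 2008), which uses a lead over a baseline to finance a bolder phase. Müller et al. (2025) extend it to importance-weighted feedback when the baseline has a fixed probability floor. Here the baseline is relearned in each stage, its floor decreases without limit, and every rule is protected at its own scale. Within a stage we use exponential weights (Kivinen & Warmuth, 1999) and include known costs in advance (Rakhlin & Sridharan, 2013). The quadratic correction used for high probability follows Wintenberger (2017) and van der Hoeven et al. (2022).

## 3 EFA: Earning a Lower Query Floor

### 3.1 Actions and their combination

An *action* $x=(P,p)$ consists of a prediction $P(x)\in\mathbb R^d$ and a probability $p(x)\in(0,1]$. The pre-query history $\mathcal H_t$ contains past observations, the actions $x_{t,a}=(P_{t,a},p_{t,a})$ of $K\ge2$ rules, a price $\kappa_t\ge0$, and an envelope $V_t>0$. The unseen reference $G_t$ satisfies

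$$
\|G_t-P_{t,a}\|^2\le V_t\quad\text{for all }a.
$$

All these quantities may depend on the past. The learner selects an $\mathcal H_t$-measurable, or *predictable*, action $x_t=(P_t,p_t)$. It draws $A_t\sim\mathrm{Bernoulli}(p_t)$ independently of $G_t$ given $\mathcal H_t$, and observes $G_t$ only if $A_t=1$. It returns the unbiased estimate $g_t=P_t+A_t(G_t-P_t)/p_t$.

Write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal H_t]$. For $x=(P,p)$, define

$$
h_t(x)=(p^{-1}-1)\|G_t-P\|^2,\qquad
\ell_t(x)=\mathbb E_th_t(x)+\kappa_tp,\qquad
\widehat\ell_t(x)=\frac{A_t}{p_t}h_t(x)+\kappa_tp .
$$

Then $\ell_t(x_t)=\mathbb E_t[\|g_t-G_t\|^2+\kappa_tA_t]$, and $\mathbb E_t\widehat\ell_t(x)=\ell_t(x)$ for predictable $x$. The excess over rule $a$ on the learner's history is

$$
R_T(a)=\sum_{t\le T}\big[\ell_t(x_t)-\ell_t(x_{t,a})\big].
$$

Given actions $(P_i,p_i)$ and a probability vector $r$, put $w_i=p_i^{-1}-1$ and define

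$$
\mathrm{Mix}_r=\Big(\frac{\sum_ir_iw_iP_i}{\sum_ir_iw_i},\ \sum_ir_ip_i\Big). \tag{2}
$$

If the denominator vanishes, use the prediction $\sum_ir_iP_i$. SRAO uses the same query probability but weights predictions by $r_i(1-p_i)$.

### 3.2 Learning in stages

For a scale $\lambda\ge V_t$, define the floor and the *raised rule*

$$
\varepsilon_t(\lambda)=\sqrt{V_t/\lambda},\qquad
x_{t,a}^\lambda=\big(P_{t,a},\ \max\{p_{t,a},\varepsilon_t(\lambda)\}\big).
$$

An *aggregator* with parameters $(\eta,\gamma)$ keeps scores $S_i$, initially zero. Given input actions $z_{t,i}$, it outputs $o_t=\mathrm{Mix}_r$ with

$$
r_i\propto\exp\{-\eta[S_i+\kappa_tp(z_{t,i})]\}.
$$

Its update adds $\widehat\ell_t(z_{t,i})-\gamma U_{t,i}^2$ to $S_i$, where

$$
U_{t,i}=\frac{A_t}{p_t}\big[h_t(o_t)-h_t(z_{t,i})\big].
$$

Here $p_t$ is always the probability actually executed.

Opening a *stage* of scale $\lambda$ sets a lead $Z$ to zero and starts two fresh aggregators. The first has $\eta=1/(6\lambda)$, the second has $\eta=1/(12\lambda)$, and both have $\gamma=0$. Put $b=\log(K+1)$ and $\Theta_\lambda=24b\lambda$.

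**Algorithm 1 (EFA).** On round $t$:

1. If $t=1$ or $V_t>\lambda$, open a stage whose scale is the least $\lambda\in2^{\mathbb Z}$ with $\lambda\ge V_t$.
2. Give $x_{t,1}^\lambda,\dots,x_{t,K}^\lambda$ to the first aggregator. Call its output $y_t$, and put $s_t=\kappa_tp(y_t)-2\sqrt{\kappa_tV_t}$.
3. If $Z+s_t\ge\Theta_\lambda$, this is an *exit round*. Execute $x_t=(P(y_t),\min\{1,\sqrt{V_t/\kappa_t}\})$ and add $s_t$ to $Z$.
4. Otherwise the round is *ordinary*. Give the second aggregator $z_{t,0}=y_t$ and the $K$ midpoints $z_{t,a}=\mathrm{Mix}_{(1/2,1/2)}(y_t,x_{t,a})$. Execute its output $x_t$, update both aggregators, and add $\widehat\ell_t(y_t)-\widehat\ell_t(x_t)$ to $Z$.
5. If $Z\ge\Theta_\lambda$, the stage is *complete*. Open a stage of scale $2\lambda$.

Exit rounds handle prices so large that a single round guarantees the required lead. Each round uses $O(Kd)$ arithmetic operations and at most one reference.

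## 4 Theory

### 4.1 Guarantees without a common floor

Let $\overline V=\max_{t\le T}V_t$. For $\Lambda\ge\overline V$, two quantities measure the cost of raising rule $a$:

$$
F_a(\Lambda)=\sum_{t\le T}\kappa_t\big(\varepsilon_t(\Lambda)-p_{t,a}\big)_+,\qquad
\Gamma_a(\Lambda)=\sum_{t\le T}\big(\ell_t(x_{t,a}^\Lambda)-\ell_t(x_{t,a})\big)_+ .
$$

The first counts the price of the extra queries. The second also credits the error they remove, so $\Gamma_a\le F_a$. Statements in expectation take $T$ deterministic and assume $\mathbb E\sum_{t\le T}\ell_t(x_{t,a})<\infty$.

**Theorem 4.1 (Floor-free oracle inequality).** *For every horizon $T$ and every rule $a$, EFA satisfies*

$$
\mathbb ER_T(a)\le\mathbb E\inf_{\Lambda\ge\overline V}\big\{150\,b\Lambda+F_a(\Lambda)\big\}. \tag{3}
$$

*For every constant $\Lambda$ with $\Lambda\ge\overline V$ almost surely, it also satisfies*

$$
\mathbb ER_T(a)\le150\,b\Lambda+\mathbb E\,\Gamma_a(\Lambda). \tag{4}
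$$

*Proof idea.* Within a stage, the estimated excess is at most $O(b\lambda)+Z$ against the original rule and at most $O(b\lambda)-Z$ against the raised rule. Use the first bound while $\lambda<\Lambda$, which gives a geometric sum. Use the second afterwards, when each completed stage pays for the growth in risk of the next. Appendix A.2 gives the proof. □

**Corollary 4.2.** *The same algorithm has all of the following guarantees.*

*(a) Without further assumptions,*
$$\mathbb ER_T(a)\le150\,b\ \mathbb E\max_{t\le T}\frac{V_t}{p_{t,a}^2}.$$

*(b) If $V_t\le V$, $\kappa_t\le\kappa$ and $\mathbb E_t\|G_t-P_{t,a}\|^2\ge V_t/\chi$ on every round, then*
$$\mathbb ER_T(a)\le150\,b\max\{V,\chi\kappa\}.$$

*(c) Suppose $V_t\le V$, $\kappa_t\le\kappa$, and $\#\{t\le T:p_{t,a}<s\}\le Ts^\nu$ for all $s\in(0,1]$, where $\nu\ge0$. Then*
$$\mathbb ER_T(a)\le151\,bV\max\{1,\kappa T/(bV)\}^{2/(3+\nu)}.$$

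Under the assumptions of (1), part (a) replaces $\varepsilon^{-3}$ by the inverse square of **the comparator's own floor**. It also stays bounded when $p_{t,a}\to0$ in proportion to $\sqrt{V_t}$. Part (b) is independent of the horizon with no condition on any query probability. The counting condition in (c) is automatic for $\nu=0$, so with bounded envelopes and prices EFA has $O(T^{2/3})$ excess against every rule.

A bound on every rule's residual is also dispensable. Suppose only that $\|G_t-C_t\|^2\le v_t$ for one known center $C_t$ and a known $v_t>0$. Projecting each prediction onto this ball cannot increase its residual. Running EFA on the projected rules therefore gives (3) against the original rules with $V_t=4v_t$, however poor their predictions are. For exact gradients of an $L$-smooth objective, the cached gradient is such a center, with radius $L$ times the distance moved since it was computed.

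The comparator can also be chosen after the run.

**Theorem 4.3 (Rules chosen in hindsight).** *Fix $\delta\in(0,1)$ and run EFA with the parameters of Appendix A.3. With probability at least $1-\delta$, simultaneously for all $T$, all $a$ and all $\Lambda\ge\overline V$,*

$$
R_T(a)\le5300\,\Lambda\log\frac{8(K+1)\,[\log_2(4\Lambda/V_1)]^2}{\delta}+\Gamma_a(\Lambda).
$$

*Proof idea.* A quadratic score correction absorbs the sampling fluctuations of each comparison. Since $y_t$ is an input of the second aggregator, the lead also controls its own fluctuations. □

### 4.2 Optimality and the role of the envelope

The next result matches (3) separately for each profile of query probabilities.

**Theorem 4.4 (Lower bound for every profile).** *Fix deterministic sequences $V_t>0$, $\kappa_t\in[0,V_t]$ and $q_t\in(0,1]$ for $t\le T$. Put*

$$
\mathcal B=\inf_{\Lambda\ge\overline V}\Big\{b\Lambda+\sum_{t\le T}\kappa_t\big(\sqrt{V_t/\Lambda}-q_t\big)_+\Big\}.
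$$

*Suppose $\mathcal B\ge32b\overline V$. For every learner, even one that knows these sequences, there is a scalar instance with these envelopes and prices, and with $K$ rules satisfying $p_{t,a}\ge q_t$, on which*
$$\max_a\mathbb ER_T(a)\ge\mathcal B/2500.$$

EFA achieves $150\mathcal B$ against every rule with $p_{t,a}\ge q_t$, without knowing $q$. For $V_t=\kappa_t=V$ and $q_t=\varepsilon\le1/6$, we have $\mathcal B\to bV/\varepsilon^2$ as $T\to\infty$. Thus **the optimal horizon-independent excess under a common floor is $\Theta(V\log K/\varepsilon^2)$**, which answers the question left open by Anonymous (2027).

**Proposition 4.5 (Scale information is necessary).** *Take the scalar rules $(0,1)$ and $(0,\varepsilon)$, a constant price $\kappa>0$ and a horizon $T$. Suppose a learner receives no envelope, yet satisfies $\mathbb ER_T(1)\le CV$ for every $V>0$ and every sequence with $G_t^2\le V$. Then, on the sequence $G_t\equiv0$,*

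$$
\mathbb ER_T(2)\ge\kappa T\Big(\frac1{1+C}-\varepsilon\Big).
$$

Hence no learner without scale information, SRAO included, satisfies Corollary 4.2(a) with a universal constant. Such a learner can still attain the optimal common-floor rate.

**Proposition 4.6 (Unknown envelope, common floor).** *In SRAO, replace the combined prediction by that of (2). Under the assumptions of (1), and without knowledge of $V$,*
$$\mathbb ER_T(a)\le\Big(2+\frac{19}3\log K\Big)\frac V{\varepsilon^2}.$$

## 5 Conclusion

With a predictable residual envelope, each rule can be matched at a cost set by its own query probabilities, and no common floor is needed. As in SRAO, rules are evaluated on the learner's history rather than on separate training runs. The constants are not optimized, the lower bound assumes $\kappa_t\le V_t$, and we make no empirical claims.

## A Mathematical analysis

Lemma A.1 bounds error differences by the gain of (2), and Lemma A.2 turns this into a pathwise guarantee for each aggregator. Lemma A.3 treats one stage, and Lemma A.4 sums over stages. Appendices A.3–A.5 prove the remaining results.

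### A.1 Combination and shared feedback

**Lemma A.1 (Gain of the combination).** *Fix $G$ and write $h(P,p)=(p^{-1}-1)\|G-P\|^2$. Let $(P,p)$ be the combination (2) of actions $(P_i,p_i)$ with $\|G-P_i\|^2\le M$ and $p_i\ge\mu>0$. Put $u_i=h(P,p)-h(P_i,p_i)$ and $J=-\sum_ir_iu_i$. Then*

$$
J\ge0,\qquad|u_i|\le M/\mu,\qquad\sum_ir_iu_i^2\le5MJ/\mu .
$$

*Proof.* Put $w=p^{-1}-1$ and $D=G-P$. Since $P$ is a convex combination of the $P_i$, we have $\|D\|^2\le M$. Also $p\ge\mu$, so both errors defining $u_i$ lie in $[0,M/\mu]$.

Definition (2) gives

$$
\sum_ir_iw_i(P_i-P)=0,\qquad
\sum_ir_ip_i(w_i-w)^2=\sum_i\frac{r_i}{p_i}-\frac1p=\sum_ir_iw_i-w .
$$

Expanding $\|G-P_i\|^2$ around $P$ therefore yields

$$
J=\sum_ir_iJ_i,\qquad J_i=p_i(w_i-w)^2\|D\|^2+w_i\|P_i-P\|^2\ge0 .
$$

Next, $u_i=(w-w_i)\|D\|^2+w_i(\|D\|^2-\|G-P_i\|^2)$, so

$$
|u_i|\le|w_i-w|\,\|D\|^2+2\sqrt M\,w_i\|P_i-P\| .
$$

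Cauchy–Schwarz gives $u_i^2\le J_i(\|D\|^2/p_i+4Mw_i)\le5MJ_i/\mu$. Average over $i$. □

Every prediction formed by EFA is a convex combination of the $P_{t,a}$, so its squared residual is at most $V_t$. Consider an ordinary round at scale $\lambda$. The first aggregator's inputs have probabilities at least $\varepsilon_t(\lambda)$. The second aggregator's inputs have probabilities at least $p(y_t)/2$, and hence

$$
p_t\ge p(y_t)/2\ge\varepsilon_t(\lambda)/2. \tag{5}
$$

Apply Lemma A.1 with $U_{t,i}=A_tu_i/p_t$. This gives

$$
|U_{t,i}|\le\rho,\qquad\sum_ir_i\Big(U_{t,i}+\frac{U_{t,i}^2}{5\rho}\Big)\le0, \tag{6}
$$

for any $\rho\ge2\lambda$ in the first aggregator and any $\rho\ge4\lambda$ in the second.

For an aggregator with inputs $z_{t,i}$, put $m_{t,i}=\kappa_t[p(o_t)-p(z_{t,i})]$. On ordinary rounds, $U_{t,i}+m_{t,i}=\widehat\ell_t(o_t)-\widehat\ell_t(z_{t,i})$. Sums for the first aggregator include the exit round, if any, with $U_{t,i}:=0$. Sums for the second include only ordinary rounds.

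**Lemma A.2 (Pathwise aggregation).** *Suppose (6) holds and $(\eta,\gamma)$ is either $(\frac1{3\rho},0)$ or $(\frac2{15\rho},\frac1{10\rho})$. Over every initial segment of a stage, every input $i$ satisfies*

$$
\sum_t\big(U_{t,i}+m_{t,i}+\gamma U_{t,i}^2\big)\le b/\eta .
$$

*Proof.* Let $W_i$ be the exponential of $\eta$ times this sum before round $t$. Then $W_i\propto e^{-\eta S_i}$, and initially $\sum_iW_i\le K+1$. It suffices to show that $\sum_iW_i$ never increases.

Put $W_i'=W_ie^{\eta m_{t,i}}$, so that $r_i=W_i'/\sum_jW_j'$. Since $\sum_ir_im_{t,i}=0$, Jensen's inequality gives

$$
\sum_iW_i=\Big(\sum_jW_j'\Big)\sum_ir_ie^{-\eta m_{t,i}}\ge\sum_jW_j' .
$$

It remains to check that $\sum_ir_i\exp\{\eta(U_{t,i}+\gamma U_{t,i}^2)\}\le1$. Each exponent is at most $1/3$, and $e^s\le1+s+0.6s^2$ for $s\le1/3$. The sum is thus at most

$$
1+\eta\sum_ir_i\Big(U_{t,i}+\big[\gamma+0.6\,\eta(1+\gamma\rho)^2\big]U_{t,i}^2\Big).
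$$

The bracket equals $0.2/\rho$ for the first parameter choice and $0.1968/\rho$ for the second. Apply (6). □

### A.2 Learning across stages

On ordinary rounds, define

$$
\widehat D_t(x)=\widehat\ell_t(x_t)-\widehat\ell_t(x),\qquad D_t(x)=\ell_t(x_t)-\ell_t(x).
$$

On exit rounds, define both to be $2\sqrt{\kappa_tV_t}-\kappa_tp(x)$.

Every round begins with $Z<\Theta_\lambda$, so an exit round has $s_t>0$ and $\kappa_t>0$. Its action satisfies $\ell_t(x_t)\le(p_t^{-1}-1)V_t+\kappa_tp_t\le2\sqrt{\kappa_tV_t}$. The scale and type of a round are predictable. Hence, for predictable $x$,

$$
\ell_t(x_t)-\ell_t(x)\le D_t(x)=\mathbb E_t\widehat D_t(x). \tag{7}
$$

The inequality in (7) holds for all actions at once. In every round, the lead increases by $-\widehat D_t(y_t)$.

**Lemma A.3 (One stage).** *Put $\alpha_\lambda=(48b+4)\lambda$ and $\beta_\lambda=18b\lambda$. For every rule $a$ and every stage of scale $\lambda$, truncated at $T$,*

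$$
\sum_{\text{ordinary }t}\widehat D_t(x_{t,a})\le\alpha_\lambda,\qquad
\sum_{\text{all }t}\widehat D_t(x_{t,a}^\lambda)\le\beta_\lambda-\beta_{2\lambda}\mathbf 1\{\text{complete}\}. \tag{8}
$$

*Proof.* Let $Z^\circ$ be the lead after the ordinary rounds, and let $Z\ge Z^\circ$ be its final value. We first show that

$$
Z^\circ\le\Theta_\lambda+4\lambda. \tag{9}
$$

This is trivial if there is no ordinary round. Otherwise let $t$ be the last one, let $Z^-$ be the lead before it, and put $k=\kappa_tp(y_t)$. Since $V_t/\lambda\le\varepsilon_t(\lambda)\le p(y_t)$,

$$
2\sqrt{\kappa_tV_t}\le2\sqrt{\lambda k}\le k/2+2\lambda .
$$

The exit test failed, so $Z^-+k/2<\Theta_\lambda+2\lambda$. By (5), the round adds at most $h_t(y_t)/p_t+k/2\le2\lambda+k/2$ to the lead. This proves (9).

Lemma A.2 for the second aggregator gives $\sum_{\text{ordinary}}\widehat D_t(z_{t,i})\le12b\lambda$ for each input. Taking $i=0$ shows that $Z\ge Z^\circ\ge-12b\lambda$.

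The inequality $J\ge0$ and linearity of the cost give $2\widehat\ell_t(z_{t,a})\le\widehat\ell_t(y_t)+\widehat\ell_t(x_{t,a})$. Equivalently, $\widehat D_t(x_{t,a})\le2\widehat D_t(z_{t,a})-\widehat D_t(y_t)$. Therefore

$$
\sum_{\text{ordinary}}\widehat D_t(x_{t,a})\le24b\lambda+Z^\circ\le\alpha_\lambda. \tag{10}
$$

For the first aggregator, $U_{t,a}+m_{t,a}=\widehat D_t(x_{t,a}^\lambda)-\widehat D_t(y_t)$ on both types of round. Lemma A.2 gives

$$
\sum_{\text{all}}\widehat D_t(x_{t,a}^\lambda)\le6b\lambda-Z. \tag{11}
$$

The right side is always at most $18b\lambda$. In a complete stage it is at most $-18b\lambda=\beta_\lambda-\beta_{2\lambda}$. □

Fix $a$ and $\Lambda\ge\overline V$. Let $\Lambda_*<2\Lambda$ be the least element of $2^{\mathbb Z}$ that is at least $\Lambda$. On a round of scale $\lambda$, define

$$
c_t=\begin{cases}
x_{t,a}&\text{if }\lambda<\Lambda\text{ and the round is ordinary},\\
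x_{t,a}^\Lambda&\text{if }\lambda<\Lambda\text{ and the round is an exit round},\\
x_{t,a}^\lambda&\text{if }\lambda\ge\Lambda .
\end{cases}
$$

In each case $P(c_t)=P_{t,a}$ and $p_{t,a}\le p(c_t)\le p(x_{t,a}^\Lambda)$. The error $h_t$ is nonincreasing in $p$, and $\ell_t$ is convex in $p$. These two facts give, respectively,

$$
\sum_{t\le T}\big[\widehat D_t(x_{t,a})-\widehat D_t(c_t)\big]\le F_a(\Lambda),\qquad
\sum_{t\le T}\big[\ell_t(c_t)-\ell_t(x_{t,a})\big]\le\Gamma_a(\Lambda). \tag{12}
$$

**Lemma A.4 (Summing the stages).** *If (8) holds in every stage for some nonnegative $\alpha_\lambda,\beta_\lambda$, then*

$$
\sum_{t\le T}\widehat D_t(c_t)\le\sum_{\text{visited }\lambda<\Lambda}\alpha_\lambda+\beta_{\Lambda_*}+4\Lambda .
$$

*The same implication holds with $D_t$ in place of $\widehat D_t$.*

*Proof.* Scales are strictly increasing powers of two. A stage with $\lambda<\Lambda$ contributes at most $\alpha_\lambda$ on ordinary rounds. By the AM–GM inequality, its exit round, if any, contributes at most

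$$
2\sqrt{\kappa_tV_t}-\kappa_t\sqrt{V_t/\Lambda}\le\sqrt{V_t\Lambda}\le\sqrt{\lambda\Lambda}.
$$

These exit terms sum to at most $\Lambda/(1-2^{-1/2})<4\Lambda$.

Since $V_t\le\Lambda$, step 1 never selects a scale above $\Lambda_*$ and never interrupts a stage with $\lambda\ge\Lambda$. The remaining stages, if any, therefore have scales $\Lambda_*,2\Lambda_*,\dots$, and all but the last are complete. Their bounds in (8) telescope to at most $\beta_{\Lambda_*}$. □

**Proof of Theorem 4.1.** The scales below $\Lambda$ sum to at most $\Lambda_*<2\Lambda$. Lemmas A.3 and A.4 give, on every path and for every $\Lambda\ge\overline V$,

$$
\sum_{t\le T}\widehat D_t(c_t)\le(132b+12)\Lambda\le150b\Lambda. \tag{13}
$$

By (12), $\sum_t\widehat D_t(x_{t,a})\le150b\Lambda+F_a(\Lambda)$. The left side does not depend on $\Lambda$. Take the infimum, then take expectations using (7), to obtain (3). The expectations are well defined because the negative part of $\widehat D_t(x_{t,a})$ is at most $\widehat\ell_t(x_{t,a})$, which is integrable.

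For (4) we may assume $\mathbb E\Gamma_a(\Lambda)<\infty$, so that $\sum_t\ell_t(c_t)$ is integrable. As $\Lambda$ is constant, $c_t$ is predictable. Then (7) and (13) give $\mathbb E\sum_t[\ell_t(x_t)-\ell_t(c_t)]\le150b\Lambda$. Add the second inequality of (12). □

**Proof of Corollary 4.2.** For (a), take $\Lambda=\max_tV_t/p_{t,a}^2$ in (3), so that $F_a(\Lambda)=0$.

For (b), take $\Lambda=\max\{V,\chi\kappa\}$ in (4). For $p\le\varepsilon_t(\Lambda)$, the derivative of $\ell_t(P_{t,a},p)$ in $p$ is at most $\kappa-\Lambda/\chi\le0$. Hence $\Gamma_a(\Lambda)=0$.

For (c), take $\Lambda=V/s^2$ with $s=\max\{1,\kappa T/(bV)\}^{-1/(3+\nu)}$. Then $F_a(\Lambda)\le\kappa Ts^{1+\nu}\le bV/s^2$. □

### A.3 Comparison in hindsight

Let $\lambda_1\ge V_1$ be the initial scale. For $\lambda=2^{j-1}\lambda_1$, use

$$
b_\lambda=\log\frac{4(K+1)j(j+1)}\delta,\qquad\Theta_\lambda=1400\lambda b_\lambda .
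$$

Give both aggregators $\eta=1/(30\lambda)$ and $\gamma=1/(40\lambda)$. Lemma A.2 applies with $\rho=4\lambda$, and the proof of (9) is unchanged.

**Proof of Theorem 4.3.** Fix $j$, an aggregator, an input $i$ and a sign. Put $\xi_t=\pm U_{t,i}/(80\lambda)$ on ordinary rounds of scale $\lambda=2^{j-1}\lambda_1$, and $\xi_t=0$ otherwise. Since $|\xi_t|\le1/20$, we have $e^{\xi_t-\xi_t^2}\le1+\xi_t$. Thus $\exp\sum_t(\xi_t-\xi_t^2-\mathbb E_t\xi_t)$ is a nonnegative supermartingale starting at one.

By Ville's inequality, it ever exceeds $e^{b_\lambda}$ with probability at most $e^{-b_\lambda}$. There are $4K+2$ choices for each $j$, so these probabilities sum to at most $\delta$. Work outside their union. In a given stage, put $E=\lambda b_\lambda$ and $Q_i=\gamma\sum_tU_{t,i}^2$. Every initial segment satisfies

$$
\Big|\sum_t(U_{t,i}-\mathbb E_tU_{t,i})\Big|\le\frac{Q_i}2+80E,\qquad
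\sum_t(U_{t,i}+m_{t,i})+Q_i\le30E, \tag{14}
$$

where the second inequality is Lemma A.2. In particular,

$$
\sum_t(\mathbb E_tU_{t,i}+m_{t,i})\le110E. \tag{15}
$$

Define $Y^\circ=-\sum_{\text{ordinary}}D_t(y_t)$ and $Y=-\sum_{\text{all}}D_t(y_t)$. Then $Y-Y^\circ=Z-Z^\circ\ge0$. Apply (14) and (15) to input $0$ of the second aggregator. They give $Q_0\le Z^\circ+30E$, and then

$$
|Y^\circ-Z^\circ|\le Z^\circ/2+95E,\qquad Y\ge Z/2-95E,\qquad Y\ge-110E .
$$

The midpoint inequality also holds for $\ell_t$. Repeat the derivations of (10) and (11), using (15) in place of Lemma A.2, and apply (9):

$$
\sum_{\text{ordinary}}D_t(x_{t,a})\le220E+Y^\circ\le2421E,\qquad
\sum_{\text{all}}D_t(x_{t,a}^\lambda)\le110E-Y .
$$

The last expression is always at most $220E$, and it is at most $-495E$ in a complete stage. Moreover $b_{2\lambda}\le b_\lambda+\log3\le1.5\,b_\lambda$. Hence (8) holds for $D_t$ with $\alpha_\lambda=2421\lambda b_\lambda$ and $\beta_\lambda=220\lambda b_\lambda$, because $\beta_\lambda-\beta_{2\lambda}\ge-440E$.

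Lemma A.4 now gives $\sum_tD_t(c_t)\le5300\Lambda b_{\Lambda_*}$ for all $T$, $a$ and $\Lambda\ge\overline V$. The index of $\Lambda_*$ satisfies $j\le\log_2(4\Lambda/V_1)$, and $j(j+1)\le2j^2$. Conclude with the inequality in (7) and the second part of (12). □

### A.4 Lower bound

**Proof of Theorem 4.4.** We use Assouad's method (see Tsybakov, 2009), with the information in each block controlled by the learner's query cost.

*Blocks.* Let $F(\Lambda)$ be the sum in the definition of $\mathcal B$. It is continuous and nonincreasing. Also $F(\overline V)>b\overline V$, since otherwise $\mathcal B\le2b\overline V$. Choose $\Lambda>\overline V$ with $F(\Lambda)=b\Lambda$. Then $\mathcal B\le2b\Lambda$, so $\Lambda\ge16\overline V$.

Write $\varepsilon_t=\sqrt{V_t/\Lambda}\le1/4$ and $n=\lfloor\log_2K\rfloor$, so that $n\log2\le b\le2n\log2$. Assign round $t$ the mass $\kappa_t\varepsilon_t\le\Lambda/64$. The rounds with $q_t<\varepsilon_t$ and $\kappa_t>0$ have total mass at least $b\Lambda\ge n\Lambda/32$. From them, greedily select $n$ disjoint blocks, each of mass between $\Lambda/64$ and $\Lambda/32$.

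*Instances.* Index the rules by $\omega\in\{1,2\}^n$, adding duplicates to reach $K$. All rules predict zero. Rule $\omega$ queries with probability $\omega_i\varepsilon_t$ in block $i$, and with probability one outside the blocks. These probabilities are at least $q_t$.

In instance $\omega$, the references are independent and symmetric. In block $i$, $|G_t|=\sqrt{V_t}$ with probability $\omega_i^2\kappa_t/\Lambda$, and $G_t=0$ otherwise. Outside the blocks, $|G_t|=\sqrt{V_t}$. By symmetry, a nonzero prediction cannot lower $\ell_t$.

Outside the blocks, the excess over rule $\omega$ is at least $(1-p_t)(V_t/p_t-\kappa_t)\ge0$. In block $i$ we have $\mathbb EG_t^2=\kappa_t(\omega_i\varepsilon_t)^2$. The excess there is therefore at least $X_{\omega_i}$, where

$$
X_\theta=\sum_{t\in\text{block }i}\kappa_t\frac{(p_t-\theta\varepsilon_t)^2}{p_t}.
$$

*Testing.* Fix a block $i$ of mass $H$, and fix the other coordinates of $\omega$. Let $\mathbb P^{(1)},\mathbb P^{(2)}$ be the laws of the learner's transcript for $\omega_i=1,2$. On every transcript,

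$$
X_1+X_2=\sum_t\kappa_t\big(2p_t-6\varepsilon_t+5\varepsilon_t^2/p_t\big)\ge(2\sqrt{10}-6)H\ge0.32H .
$$

Put $\pi_t=\kappa_t/\Lambda\le1/16$. By the chi-squared bound, a query in this block contributes divergence at most $9\pi_t^2/[4\pi_t(1-4\pi_t)]\le3\pi_t$. Other rounds contribute none. The chain rule and the inequality $p\le2\varepsilon+(p-\varepsilon)^2/p$ give

$$
\mathrm{KL}(\mathbb P^{(1)}\|\mathbb P^{(2)})\le\frac3\Lambda\,\mathbb E^{(1)}\sum_{t\in\text{block }i}\kappa_tp_t\le\frac3\Lambda\big(2H+\mathbb E^{(1)}X_1\big).
$$

If $\mathbb E^{(1)}X_1\le H/2$, this is below $1/2$. Pinsker's inequality then bounds the total variation distance by $1/2$, so

$$
\mathbb E^{(1)}X_1+\mathbb E^{(2)}X_2\ge\int(X_1+X_2)\,d\min\{\mathbb P^{(1)},\mathbb P^{(2)}\}\ge0.16H\ge\Lambda/400 .
$$

If $\mathbb E^{(1)}X_1>H/2$, the left side exceeds $\Lambda/400$ directly.

Average over uniform $\omega$ and sum over blocks. Some instance has $\mathbb ER_T(\omega)\ge n\Lambda/800$. Since $\mathcal B\le4n\Lambda\log2$, this is at least $\mathcal B/2500$. □

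### A.5 Learning without an envelope

**Proof of Proposition 4.5.** Fix $t\le T$. Change the zero sequence only at round $t$, setting $G_t=\sqrt V$. The law of $(P_t,p_t)$ is the same as on the zero sequence and does not depend on $V$. The first rule has total objective $\kappa T$, so

$$
\mathbb E\big[(p_t^{-1}-1)(\sqrt V-P_t)^2\big]\le CV+\kappa T .
$$

Divide by $V$ and let $V\to\infty$. Fatou's lemma gives $\mathbb Ep_t^{-1}\le1+C$, and Jensen's inequality gives $\mathbb Ep_t\ge1/(1+C)$. On the zero sequence, the learner pays at least $\kappa p_t$ per round and the second rule pays $\kappa\varepsilon$. □

**Proof of Proposition 4.6.** SRAO's weights $r_t$ are functions of the known costs and the scores $e_t(a)=A_th_t(x_{t,a})/p_t\in[0,V/\varepsilon^2]$. The proof of Theorem A.7 in Anonymous (2027), which adapts de Rooij et al. (2014), shows that for any such scores

$$
\sum_t\sum_ir_{t,i}\widehat\ell_t(x_{t,i})-\sum_t\widehat\ell_t(x_{t,a})
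\le2\sqrt{\log K\sum_t\mathrm{Var}_{r_t}(e_t)}+\Big(2+\frac43\log K\Big)\frac V{\varepsilon^2}.
$$

Let $\mathcal J=\sum_tA_tJ_t/p_t$, where $J_t$ is the gain of Lemma A.1 on round $t$. Executing (2) lowers the first double sum by exactly $\mathcal J$. The same lemma gives $\sum_t\mathrm{Var}_{r_t}(e_t)\le5V\mathcal J/\varepsilon^2$. Apply $2\sqrt{c\mathcal J}-\mathcal J\le c$ with $c=5V\log K/\varepsilon^2$, and take expectations. □
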